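\documentclass[sts]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}
\RequirePackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\startlocaldefs
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\HH{\mathcal{H}}
\def\NN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\dv{\operatorname{div}}
\def\sign{\operatorname{sign}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\endlocaldefs

\begin{document}
\begin{frontmatter}
\title{Robustifying the Stein Effect: An Exact Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Robustifying the Stein Effect}

\begin{abstract}
Can shrinkage be guaranteed to help when Gaussian noise may be contaminated? For
$n\ge3$ means, a single rule dominates the naive estimator throughout a Huber
neighborhood with bounded $q$th moment if and only if
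$q\ge1+n^n/\{2^n(n-1)^{n-1}\}$. In dimension three the threshold is $59/32$. Without a
moment bound the naive estimator is admissible in every dimension, and allowing an
excess risk $t$ yields a Bayes gain of exact order $t^{1/2^n}$. For each $q>1$ there
are empirical Bayes rules that dominate in every dimension where domination is possible
and asymptotically attain the largest gain that can be guaranteed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that $X_i=\theta_i+U_i$, $i=1,\dots,n$, with independent errors of mean zero,
and that $\theta\in\RR^n$ is to be estimated under quadratic loss. Write $\varphi$ and
$\Phi$ for the standard normal density and distribution. When the errors have law
$\Phi$, the case for shrinkage rests on two results. By Stein \cite{stein56} and James
and Stein \cite{js}, for $n\ge3$ one can improve on $\delta(X)=X$ at every $\theta$. By
the empirical Bayes theory begun by Robbins \cite{robbins}, for large $n$ one can do
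nearly as well as an oracle who knows the distribution of the $\theta_i$; see \cite{jz}.

Koenker and Gu \cite{kg} ask how such procedures should be modified when their
assumptions are in doubt. Against a doubtful prior they use the risk bounds of Hodges
and Lehmann \cite{hl}. Against doubtful noise they use the contamination models of Huber
\cite{huber} and Mallows \cite{mallows}, and assess the resulting rules by simulation.
Their work raises a basic question. If the noise is known only to lie in one of these
neighborhoods, is any shrinkage rule still certain to do at least as well as $X$?

Much is known about the Stein effect for non-Gaussian noise. Brown \cite{brown66}
established it for a general known error law. James and Stein \cite{js} already allowed
an unknown law with bounded fourth moments, and Shinozaki \cite{shinozaki} gave explicit
rules in terms of second and fourth moments. Other results use sign invariance
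\cite{xu}, spherical symmetry with a residual vector \cite{cfr}, or Stein kernels and
zero bias couplings \cite{fathi}. For empirical Bayes rules, regret bounds have recently
been obtained under approximate normality \cite{cdi} and under contamination of the
marginal law \cite{junggao}. These papers give sufficient conditions or approximate
guarantees. To our knowledge, no necessary and sufficient condition for domination over
a contamination neighborhood has been available.

We give such a condition. If the contaminating law has a bounded absolute moment of
order $q$, then for $n\ge3$ a uniformly dominating rule exists exactly when
\begin{equation}\label{eq:qn}
q\ \ge\ q_n:=1+\frac{n^n}{2^n(n-1)^{n-1}} .
\end{equation}
The threshold does not depend on the fraction of contamination. Bounded variance
therefore suffices in dimension three, although the James--Stein rule fails under that
assumption in every dimension. With no moment bound, no rule dominates in any dimension.
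For that case we find the exact order of the Hodges--Lehmann tradeoff when prior and
noise are doubted together. Finally, we show that when $q>1$ exact domination costs an
empirical Bayes procedure nothing asymptotically.

\section{Risk Savings and Stein's Identity}

Write a rule as $\delta(x)=x+g(x)$ with $g$ Borel, and define its \emph{savings}
\[
S(g;\theta,\Psi)=-\E\{|g(X)|^2+2\,U\cdot g(X)\}.
\]
Here $\Psi$ is the common law of the errors, or the list of their laws if they differ.
For errors of finite variance, $S$ is the risk of $X$ minus the risk of $\delta$, both
computed under $\Psi$. For bounded $g$ the definition needs only a first moment.

Fix $\epsilon\in(0,1)$. Let $\HH$ be the Huber class of laws
$(1-\epsilon)\Phi+\epsilon H$ in which $H$ has mean zero and finite variance. For
$q\ge1$ and $V>\int|u|^qd\Phi$, let
\[
\HH_q=\Big\{(1-\epsilon)\Phi+\epsilon H:
\textstyle\int u\,dH=0,\ \int|u|^qdH\le V\Big\}.
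\]
Our negative results use only the simplest additive outliers of the Mallows type,
\[
\Psi_{p,u}=(1-p)\Phi+\tfrac p2\Phi(\cdot-u)+\tfrac p2\Phi(\cdot+u).
\]
This law belongs to $\HH$ if $p\le\epsilon$. For a suitable
$\kappa=\kappa(\epsilon,q,V)>0$ it belongs to $\HH_q$ whenever $u\ge1$ and
$p\le\kappa u^{-q}$.

Under $\Psi_{p,u}$ we can write $U=Z+W$, where $Z\sim\NN(0,I_n)$ and the independent
vector $W$ has coordinates in $\{0,\pm u\}$. Let $b(\theta)=\E g(\theta+Z)$ be the bias
under Gaussian noise. If the Gaussian risk is bounded, then $b$ is smooth and
$\E\,Z\cdot g(\theta+Z)=\dv b(\theta)$. Conditioning on $W$, we obtain
\begin{align}
S(g;\theta,\Phi)&=-2\dv b(\theta)-\E|g(\theta+Z)|^2,\label{eq:stein}\\
S(g;\theta,\Psi_{p,u})&=\E S(g;\theta+W,\Phi)\notag\\
&\qquad-2\,\E\,W\cdot b(\theta+W).\label{eq:outlier}
\end{align}
Suppose that both savings are at least $-t$ for every $\theta$, where $0\le t\le1$, and
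put $a=t-2\dv b$. Since $\E|Z+g(\theta+Z)|^2\le n+1$, the functions $a$ and $b$ are
bounded by constants depending only on $n$. The two identities then give
\begin{gather}
|b(\theta)|^2\le\E|g(\theta+Z)|^2\le a(\theta),\label{eq:local}\\
2\,\E\,W\cdot b(\theta+W)\le\E\,a(\theta+W).\label{eq:nonlocal}
\end{gather}
Inequality \eqref{eq:local} is the classical obstacle to shrinkage in dimensions one
and two \cite{stein56}. Inequality \eqref{eq:nonlocal} is the additional constraint
imposed by contamination. It compares the bias at distant points.

\section{Uniformly Dominating Rules}

Our positive result needs no Gaussian component, symmetry or identical distribution. It
applies to all independent errors with
\begin{equation}\label{eq:class}
\begin{gathered}
\E U_i=0,\qquad \E|U_i|^q\le V,\\
\inf_{x\in\RR}\E\min\{(U_i-x)^2,1\}\ge\gamma .
\end{gathered}
\end{equation}
Every law in $\HH_q$ satisfies these conditions with $\gamma=2(1-\epsilon)\Phi(-1)$.
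The following theorem is proved in Appendices \ref{app.A} and \ref{app.B}.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $q\ge1$, and define $q_n$ by \eqref{eq:qn}.
\begin{enumerate}
\item[(a)] Suppose $q\ge q_n$. For every $\gamma>0$ and $V<\infty$ there are a rule with
$|g_i|\le1$ and constants $c(r)>0$ such that
\[
S(g;\theta,\Psi)\ge c(r)\,\P\{\max_i|X_i|\le r\}
\]
for all $r>0$, all $\theta$, and all independent errors satisfying \eqref{eq:class}. In
particular, $S(g;\theta,\Psi)>0$.
\item[(b)] Suppose $q<q_n$ and $\kappa\in(0,1)$. If $S(g;\theta,\Psi_{p,u})\ge0$ for all
$\theta$, all $u\ge1$ and all $0\le p\le\kappa u^{-q}$, then $g=0$ almost everywhere.
\end{enumerate}
\end{theorem}

Thus $X$ can be dominated over $\HH_q$ if and only if $q\ge q_n$, whether or not the
errors are required to share a common law. Since $q_n>1$, part (b) also shows that $X$
is admissible over $\HH$ in every dimension, the cases $n\le2$ being classical. Table
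\ref{tab.q} lists some thresholds. They decrease with $n$, and
$q_n-1\sim e\,n\,2^{-n}$. The critical dimension
\[
d(q)=\min\{n\ge3:q_n\le q\}
\]
is therefore asymptotic to $\log_2\{1/(q-1)\}$ as $q\downarrow1$.

\begin{table}
\caption{Critical moment order by dimension\label{tab.q}}
\centering
\begin{tabular}{lcccccc}
\hline\hline
$n$&3&4&5&6&8&10\\
\hline
$q_n$&$59/32$&$43/27$&1.381&1.233&1.080&1.025\\
\hline
\end{tabular}
\end{table}

\subsection{Locating the Threshold}

An informal calculation explains the formula. Put $\alpha=q-1$, and suppose a rule
shrinks one coordinate by an amount $M$ on some box. An observation in the box may be an
outlier whose mean lies at distance $R$, in which case shrinkage can move it the wrong
way. Such outliers have probability of order $R^{-q}$, so they cost about
$MR^{-\alpha}$. The rule can cancel this cost by continuing to shrink out to distance
$R$, as the limited translation rules of Efron and Morris \cite{em1,em2} do. It then
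pays a squared bias of $M^2$. The two costs balance at $R=M^{-1/\alpha}$.

By \eqref{eq:stein}, the cost on this elongated box must be repaid by shrinkage across
its faces. The cheapest choice uses the thinnest side, of length $y$ say, and requires
shrinkage of size $yM^2$. That shrinkage needs protection in turn. When the process is
repeated, the thinnest side is always the one created $n-1$ steps earlier. Thus
$m_k=-\log M_k$ obeys
\[
m_{k+1}=2m_k-m_{k-n+1}/\alpha .
\]
This has a positive solution $m_k=\rho^k$ exactly when
\begin{equation}\label{eq:max}
\frac1\alpha\le\max_{\rho>0}\rho^{n-1}(2-\rho)=\frac1{q_n-1},
\end{equation}
the maximum being attained at $\rho=2(n-1)/n$. After rescaling, \eqref{eq:max} is the
known nonoscillation criterion for a linear delay difference equation \cite{erbe}.

The proof of (a) turns the geometric solution into a rule. Like Stein's truncated
estimator \cite{stein81}, it limits translation by means of order statistics. The proof
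of (b) must cover arbitrary rules. Its main difficulty is that identically distributed
errors constrain only a sum over coordinates, so a loss in one coordinate might be
offset by a gain in another.

\subsection{Some Examples}

\begin{description}
\item[The James--Stein rule] Let $g(x)=-(n-2)x/|x|^2$. Its Gaussian savings are bounded
and $O(|\theta|^{-2})$, its bias is $O(|\theta|^{-1})$, and $b(-e_1)=\beta e_1$ with
$\beta>0$, where $e_1,\dots,e_n$ is the standard basis. Take $\theta=-(u+1)e_1$. Unless
$W=ue_1$, we have $|\theta+W|\ge u$. Hence \eqref{eq:outlier} gives
\[
S(g;\theta,\Psi_{p,u})=-\beta pu(1-p)^{n-1}+O(p+u^{-2}).
\]
With $p=\kappa u^{-q}$ and $q<3$ this is negative for large $u$. So for $q_n\le q<3$
domination is possible, but the James--Stein rule does not achieve it.

\item[Known variance alone] The last condition in \eqref{eq:class} cannot be replaced by
$\E U_i^2=1$. Let $U_i=\pm u$ with probability $u^{-2}/2$ each, and $U_i=0$ otherwise. A
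rule with nonnegative savings for all $u>1$ satisfies
$(1-u^{-2})^n|g(\theta)|^2\le n$, so $g$ is bounded. Its savings then tend to
$-|g(\theta)|^2$ as $u\to\infty$, which forces $g=0$.
\end{description}

\section{Restricted Bayes Rules under Contamination}

Since exact domination over $\HH$ is impossible, it is natural to follow \cite{hl} and
permit an excess risk $t$. Take the prior $G_0=\NN(0,\sigma^2I_n)$ and let
\[
s_n(t)=\sup_g\int S(g;\theta,\Phi)\,dG_0(\theta),
\]
where the supremum is over rules with $S(g;\theta,\Psi)\ge-t$ for all $\theta\in\RR^n$
and all $\Psi\in\HH$. This combines the two strategies of \cite{kg}. Performance is
optimized at the nominal prior and noise, and protection holds if either or both are
wrong. If the constraint is imposed only at $\Psi=\Phi$, the value stays bounded away
from zero as $t\downarrow0$ for $n\ge3$. Under contamination it behaves as follows; see
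Appendix \ref{app.C} for the proof.

\begin{theorem}\label{thm:HL}
For every $n\ge1$, $\sigma>0$ and $\epsilon\in(0,1)$ there are $c,C>0$ such that, for
all sufficiently small $t$,
\[
c\,t^{1/2^n}\le s_n(t)\le C\,t^{1/2^n}.
\]
\end{theorem}

A small gain $s$ thus requires an excess risk of order $s^{2^n}$. This price is always
positive, but its order is squared by each added coordinate.

\section{Dominating Empirical Bayes Rules}

The rule of Theorem \ref{thm:main}(a) has small savings. We now show that domination is
compatible with the largest savings one could hope to guarantee.

Fix $q>1$. Let $\Pi$ be the set of laws $\pi$ of a scalar pair $(\theta,U)$ under which
the conditional law of $U$ given $\theta$ lies in $\HH_q$. Let $F_\pi$ be the law of
$X=\theta+U$, and put $\Pi(F)=\{\pi\in\Pi:F_\pi=F\}$. If $n$ pairs are drawn
independently from $\pi$, an oracle who knows $\pi$ uses $g_i=-\E_\pi[U_i|X_i]$ and
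saves $\E_\pi(\E_\pi[U|X])^2$ per coordinate. The data reveal only $F$. No procedure can
guarantee savings per coordinate, throughout $\Pi(F)$, greater than
\[
J(F)=\inf_{\pi\in\Pi(F)}\E_\pi(\E_\pi[U|X])^2 .
\]
With Gaussian noise and prior $G$, Brown's identity \cite{brown71} says that the oracle
saves the Fisher information $I(\Phi*G)$. So $J$ is the counterpart of Fisher
information for contaminated noise. The next theorem is proved in Appendix \ref{app.D}.

\begin{theorem}\label{thm:EB}
Fix $q>1$, $\epsilon$ and $V$. There are bounded functions $g^{(n)}$, $n\ge d(q)$, for
which the following hold whenever the errors are independent with laws in $\HH_q$.
\begin{enumerate}
\item[(a)] $S(g^{(n)};\theta,\Psi)>0$ for every $n\ge d(q)$ and every $\theta\in\RR^n$.
\item[(b)] Along any sequence of means and error laws for which the average of the laws
of $X_1,\dots,X_n$ converges weakly to a distribution $F$,
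\[
\liminf_{n\to\infty}n^{-1}S(g^{(n)};\theta,\Psi)\ge J(F).
\]
\end{enumerate}
Moreover, if $\epsilon\le1/2$ and some $\pi\in\Pi(F)$ has $\theta$-marginal $G$, then
\begin{equation}\label{eq:J}
J(F)\ge I(\Phi*G)-C\epsilon\log(1/\epsilon),
\end{equation}
where $C$ depends only on $q$ and $V$.
\end{theorem}

Neither the range of $n$ in (a) nor the bound in (b) can be improved. Inequality
\eqref{eq:J} holds for every prior, with no tail or smoothness assumption. The
construction selects a maximin rule over a neighborhood of the empirical distribution,
an idea used for Gaussian noise by Donoho and Reeves \cite{dr}. It then mixes in a small
multiple of a rule built from Theorem \ref{thm:main}(a) to cover the selection error.

\section{Conclusion}

Whether shrinkage can be guaranteed to help under contamination is decided by the
dimension and by the order of the available moment bound. The fraction of contamination
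plays no role in this. Limited translation was introduced to protect individuals from a
mistaken prior, and it turns out also to protect the ensemble from a mistaken noise
model. Our rules show what is attainable but are not tuned for practice. They use
$\epsilon$, $q$ and $V$, and Theorem \ref{thm:EB} supplies no rate of convergence.

\appendix

\section{Proof of Theorem \ref{thm:main}(a)}\label{app.A}

Put $\alpha=q_n-1\in(0,1)$ and $\rho=2(n-1)/n\in(1,2)$, so that
\begin{equation}\label{eq:crit}
\alpha(2-\rho)=\rho^{1-n}.
\end{equation}
Under \eqref{eq:class} we have $\E|U_i|^{1+\alpha}\le V_1:=1+V$. Define
\[
w(M,y)=\min\{M^2,My^{-\alpha}\},\qquad C_0=2+16V_1 .
\]

\begin{lemma}\label{lem:one}
Let $0<M\le1$ and $R=M^{-1/\alpha}$. Let $\lambda\ge0$ be nonincreasing on $(0,\infty)$
and zero on $(R,\infty)$, with $\Gamma=\int_0^\infty\lambda\le M$. Put
\[
\psi(x)=\sign(x)\int_0^{|x|}\lambda,\qquad
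h(x)=\frac{\Gamma x}{\max(R,|x|)}-\psi(x).
\]
Then $|h|\le M$. If the scalar $U$ satisfies \eqref{eq:class}, $X=\theta+U$ and
$Y=1+|X|$, then
\[
-\E\{h(X)^2+2Uh(X)\}\ge\E\{\gamma\lambda(Y)-C_0w(M,Y)\}.
\]
\end{lemma}

\begin{proof}
Let $X'=\theta+U'$ be an independent copy of $X$. The function $\psi$ is nondecreasing,
with slope at least $\lambda(1+|x|)$ on $[x-1,x+1]$. Therefore
\begin{align}
2\E\,U\psi(X)&=\E(X-X')\{\psi(X)-\psi(X')\}\notag\\
&\ge\E\,\lambda(Y)\min\{(X-X')^2,1\}\notag\\
&\ge\gamma\,\E\lambda(Y).\label{eq:cov}
\end{align}
This step does not use the bound on the $q$th moment.

Let $N(x)=\max(R,|x|)$ and $\chi(x)=x/N(x)$. Since $|\chi|\le1$ and $N$ is 1-Lipschitz,
\[
|\chi(x)-\chi(x')|\le2\min\Big\{1,\frac{|x-x'|}{N(x)}\Big\}
\le\frac{2|x-x'|^\alpha}{N(x)^\alpha}.
\]
By symmetry the same bound holds with $N(x')$ in place of $N(x)$. Now use
$|X-X'|^{1+\alpha}\le2|U|^{1+\alpha}+2|U'|^{1+\alpha}$, and pair $U$ with $N(X')$ and
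$U'$ with $N(X)$. Independence gives
\[
2\E\,U\chi(X)\le8V_1\E N(X)^{-\alpha}.
\]
As $N(X)\ge\max(R,Y/2)$, we have $MN(X)^{-\alpha}\le2w(M,Y)$.

The two terms whose difference is $h$ have the same sign, are at most $\Gamma$ in size,
and agree for $|x|\ge R$. Thus $|h(x)|\le M\,1\{|x|\le R\}$, and
$h(X)^2\le MN(X)^{-\alpha}\le2w(M,Y)$. Combining the three estimates proves the lemma.
\end{proof}

For $1\le c_1\le\dots\le c_{n-1}$ and a constant $\eta\in(0,1)$, define
\begin{align*}
M(c)&=\eta\prod_{k=1}^{n-1}c_k^{-\rho^{-k}},\\
K_j(c)&=\eta\prod_{k<j}c_k^{-\rho^{-k-1}}\prod_{k>j}c_k^{-\rho^{-k}}.
\end{align*}
If $c_j$ is replaced by $s\in[1,c_1]$ and the entries are reordered, then $M$ becomes
$K_j(c)s^{-1/\rho}$. With $D=2C_0/\gamma$, let
\[
\lambda(s;c)=D\Big\{M(c)^2+\sum_{j=1}^{n-1}w\big(K_j(c)s^{-1/\rho},c_j\big)\Big\}
\]
for $0<s\le c_1$, and $\lambda(s;c)=0$ for $s>c_1$.

\begin{lemma}\label{lem:budget}
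If $\eta$ is small enough, then for every $c$ the pair $M(c)$, $\lambda(\cdot;c)$
satisfies the hypotheses of Lemma \ref{lem:one}.
\end{lemma}

\begin{proof}
The function $\lambda(\cdot;c)$ is nonincreasing. By \eqref{eq:crit},
$\rho^{1-n}\le2-\rho$, so
\[
\sum_{k=1}^{n-1}\rho^{-k}=\frac{1-\rho^{1-n}}{\rho-1}\ge1 .
\]
Hence $c_1M(c)\le\eta$, and $c_1\le M(c)^{-1/\alpha}$.

Since $1<\rho<2$, the integral
$C_\rho=\int_0^\infty\min(s^{-2/\rho},s^{-1/\rho})\,ds$ is finite. A change of scale and
\eqref{eq:crit} give
\begin{align*}
&\int_0^\infty w(K_js^{-1/\rho},c_j)\,ds=C_\rho K_j^\rho\,c_j^{-\alpha(2-\rho)}\\
&\qquad=C_\rho\,\eta^{\rho-1}M(c)\prod_{k>j}(c_j/c_k)^{\rho^{1-k}-\rho^{-k}},
\end{align*}
because the exponents in the last product sum to $\rho^{-j}-\rho^{1-n}$. That product is
at most one. Therefore
\[
\int_0^\infty\lambda(s;c)\,ds\le D(\eta+nC_\rho\eta^{\rho-1})M(c),
\]
which is at most $M(c)$ for small $\eta$.
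\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $Y_i=1+|X_i|$, and let $c^{(i)}$ list the $Y_l$, $l\ne i$, in increasing order. Put
$g_i(X)=h(X_i)$, where $h$ is the function of Lemma \ref{lem:one} formed from
$M(c^{(i)})$ and $\lambda(\cdot;c^{(i)})$. Write $T=\sum_lw(M(c^{(l)}),Y_l)$. Applying
Lemma \ref{lem:one} to each coordinate, conditionally on the others, gives
\[
S(g;\theta,\Psi)\ge\E\Big\{\gamma\sum_i\lambda(Y_i;c^{(i)})-C_0T\Big\}.
\]
Choose $i$ with $Y_i$ smallest. Then $Y_i\le c^{(i)}_1$, and for $l\ne i$ the vector
$c^{(l)}$ arises from $c^{(i)}$ by replacing $Y_l$ with $Y_i$. The definition of
$\lambda$ therefore gives $\lambda(Y_i;c^{(i)})\ge DT$. Hence $S\ge C_0\E T$. Finally,
$T$ is bounded below by a positive constant on $\{\max_i|X_i|\le r\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(b)}\label{app.B}

The first two lemmas are also used in Appendix \ref{app.C}. They hold for all $n\ge1$
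and for any bounded smooth $b$ and $a=t-2\dv b$ with $|b|^2\le a$. In them $C$ depends
only on $n$.

A \emph{root} is a nonzero vector $\pm e_i\pm e_j$, where $i=j$ is allowed. A
\emph{frame} is an ordered basis $(z_1,\dots,z_n)$ of roots. There are finitely many
frames. Given a frame, let $L_k$ be the span of $z_{k+1},\dots,z_n$, and let $P_k$ be
the orthogonal projection onto $L_k^\perp$. For $l\le k$, the $l$th frame coordinate of
a vector $v$ is at most $C|P_kv|$ in size, because this coordinate vanishes on $L_k$.

Let $\xi_0,\dots,\xi_n$ be independent with the triangular density $(1-|s|)_+$. For side
lengths $y\in(0,\infty)^n$ and $0\le k\le n$, put
\[
T_{\le k}=\sum_{1\le j\le k}y_j\xi_jz_j,\qquad T_{>k}=\sum_{j>k}y_j\xi_jz_j .
\]
Once the frame, $y$ and $k$ are fixed, we write
\begin{gather*}
v(x)=\E\,b(x+T_{>k})=\sum_lv_l(x)z_l,\\
\|f\|=\sup_x\E|f(x+T_{\le k})|.
\end{gather*}
This seminorm is translation invariant. With maxima taken over all frames, define
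\[
A(y)=\max\sup_x\E\,a(x+T_{\le n}),\qquad B_k(y)=\max\|P_kv\|.
\]
The function $A$ is symmetric, and $B_k$ is symmetric in its first $k$ arguments.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] If $y\le y'$ coordinatewise, then
\[
A(y')\le CA(y),\qquad A(y)\le A(y')\prod_j(y_j'/y_j).
\]
The same is true of $B_k$ if $y$ and $y'$ differ only in their first $k$ entries.
\item[(ii)] $B_1(y)\le\dots\le B_n(y)\le A(y)^{1/2}$.
\item[(iii)] For $j>k$, $l\le j$ and $h\in\RR$,
\[
\|v_l(\cdot+hz_j)-v_l\|\le C|h|B_j(y)/y_j .
\]
\item[(iv)] $A(y)\le t+C\sum_jB_j(y)/y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $y_j\xi_j$ is at most $y_j'/y_j$ times that of $y_j'\xi_j$. The latter is
at most four times the density of $y_j\xi_j+\zeta$, where $\zeta$ is independent and
uniform on $[-2y_j',2y_j']$. This proves (i). Part (ii) follows from Jensen's inequality,
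$L_{k+1}\subset L_k$ and $|b|^2\le a$.

For (iii), differentiate $v_l$ in the direction $z_j$, letting the derivative fall on
the density of $y_j\xi_j$. The derivative of that density is in size at most $4/y_j$
times the density of $2y_j\xi_j$. Move the absolute value inside the averages over
$\xi_{k+1},\dots,\xi_j$, but not inside the later ones. Since $l\le j$, part (i) gives
$\|\partial_{z_j}v_l\|\le CB_j(y)/y_j$, and (iii) follows by integration. The same
derivative bound with $k=0$ and $l=j$ proves (iv), since
$\dv v=\sum_j\partial_{z_j}v_j$.
\end{proof}

The next lemma says that bias on a box must either persist on an elongated box or be
paid for there.

\begin{lemma}\label{lem:step}
There is $p_0=p_0(n)>0$ with the following property. Suppose \eqref{eq:nonlocal} holds
for one $p\in(0,p_0]$ and every jump size in $[u,3u]$. Let $1\le k\le n$, suppose
$y_k=\max(y_1,\dots,y_k)$, and let $y'$ be $y$ with $y_k$ replaced by $u$. Then
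\begin{align*}
B_k(y)\le C\Big\{&B_k(y')+\frac{A(y')}{pu}+\frac{A(y)}u\\
&+u\sum_{j>k}\frac{B_j(y)}{y_j}\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Fix a frame and put $\bar a(x)=\E\,a(x+T_{>k})$. For $\tau\in[u,3u]$ write
$W=\tau\omega$, where the $\omega_i$ are independent, equal to $\pm1$ with probability
$p/2$ each and to zero otherwise. Averaging \eqref{eq:nonlocal} gives
\begin{equation}\label{eq:avg}
\frac2p\,\E\,\omega\cdot v(\theta+\tau\omega)\le\frac1{pu}\,\E\,\bar a(\theta+\tau\omega).
\end{equation}
Call a function a \emph{remainder} if, uniformly in $\tau$, its seminorm is at most
$C\Delta$, where
\[
\Delta=pB_k(y)+A(y)/u+u\sum_{j>k}B_j(y)/y_j .
\]

We first remove the components of $v$ along $L_k$. For $j>k$, let $\omega^*$ be the
reflection of $\omega$ in the hyperplane $z_j^\perp$. Since $z_j$ is a root, this
reflection is a signed permutation, so $\omega^*$ has the law of $\omega$. Hence
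\begin{align*}
&2\,\E(\omega\cdot z_j)v_j(\theta+\tau\omega)\\
&\quad=\E(\omega\cdot z_j)\{v_j(\theta+\tau\omega)-v_j(\theta+\tau\omega^*)\}.
\end{align*}
Here $\omega-\omega^*$ is a bounded multiple of $z_j$, and $\P(\omega\ne0)\le np$. By
Lemma \ref{lem:basic}(iii), the contribution of $v_jz_j$ to the left side of
\eqref{eq:avg} is a remainder.

What is left of $v$ is $v^\circ=\sum_{l\le k}v_lz_l$, which satisfies
$|v^\circ|\le C|P_kv|$. Let $e$ range over the $2n$ vectors $\pm e_i$. Each event
$\{\omega=e\}$ has probability $p/2+O(p^2)$, and two or more jumps have probability
$O(p^2)$. On the right side of \eqref{eq:avg}, the terms with $\omega\ne0$ have seminorm
at most $nA(y)/u$. Thus
\begin{equation}\label{eq:single}
\sum_e e\cdot v^\circ(\theta+\tau e)\le\frac{\bar a(\theta)}{pu}+\text{remainder}.
\end{equation}

Partition the vectors $e$ into classes modulo $L_k$. For each class $K$ choose
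$e_K\in K$, and put $f_K=\sum_{e\in K}e\cdot v^\circ$. Take $\theta=x-\tau e_K$ in
\eqref{eq:single}. For $e\in K$, the vector $e-e_K$ is a bounded combination of
$z_{k+1},\dots,z_n$. By Lemma \ref{lem:basic}(iii), we may therefore replace
$v^\circ(x+\tau(e-e_K))$ by $v^\circ(x)$ at the cost of a remainder. It follows that
\begin{align}
f_K(x)_+\le{}&C\sum_{e\notin K}|P_kv(x+\tau(e-e_K))|\notag\\
&+\frac{\bar a(x-\tau e_K)}{pu}+|\text{remainder}|.\label{eq:classbound}
\end{align}
Also $f_{-K}=-f_K$ and $2P_kv=2P_kv^\circ=\sum_Kf_KP_ke_K$. A class contained in $L_k$
contributes nothing to this sum. Hence
\begin{equation}\label{eq:recover}
|P_kv|\le\sum_{K\not\subset L_k}(f_K)_+ .
\end{equation}

For $K\not\subset L_k$, average \eqref{eq:classbound} over $x=x_0+T_{\le k}$ and
$\tau=u(2+\xi_0)$. Each $z=e-e_K$ with $e\notin K$ is a root outside $L_k$, so its $l$th
frame coordinate is nonzero for some $l\le k$. Replacing $z_l$ by $z$ gives another
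frame with the same $z_{k+1},\dots,z_n$. Conditioning on $\xi_l$ shows that
$\E|P_kv(x+\tau z)|$ is at most $B_k$ evaluated at $y$ with $y_l$ replaced by $u$. Since
$y_l\le y_k$, symmetry and Lemma \ref{lem:basic}(i) bound this by $CB_k(y')$. The same
argument, with the root $-2e_K\notin L_k$ and side length $u/2$, gives
$\E\,\bar a(x-\tau e_K)\le CA(y')$.

Using \eqref{eq:recover} and maximizing over $x_0$ and the frame, we obtain
\[
B_k(y)\le C\{B_k(y')+A(y')/(pu)+\Delta\}.
\]
If $p_0$ is small, the term $CpB_k(y)$ can be absorbed into the left side.
\end{proof}

From now on assume the hypothesis of Theorem \ref{thm:main}(b), so that $t=0$.
Increasing $q$ or decreasing $\kappa$ weakens that hypothesis. We may therefore suppose
that $\alpha=q-1\in(0,q_n-1)$ and $\kappa\le p_0$. For every $u\ge1$, Lemma
\ref{lem:step} then applies with $p=\kappa(3u)^{-q}$, and $1/(pu)$ is a constant
multiple of $u^\alpha$. Constants may now depend on $q$ and $\kappa$.

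\begin{lemma}\label{lem:chain}
Let $1\le c_1\le\dots\le c_{n-1}\le R$, write $c=(c_1,\dots,c_{n-1})$, and put
\[
Q=A(c,R)^{1/2}+\sup_{c_1\le u\le R}u^\alpha A(c,u).
\]
For every positive integer $N$ there is $C_N$, independent of $c$ and $R$, such that
\[
c_1A(c,c_1)\le C_NR^{n/N}Q .
\]
\end{lemma}

\begin{proof}
Set $c_n=R$. For $2\le k\le n$ and $s\in[c_{k-1},c_k]$, let
\[
y(s)=(c_1,\dots,c_{k-1},s,c_k,\dots,c_{n-1}),
\]
and put $F_k(s)=B_k(y(s))$ and $f_k=F_k(c_{k-1})$. For $j>k$, the $j$th entry of $y(s)$
is $c_{j-1}$. Enlarging $s$ to $c_{j-1}$ in Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:dilute}
B_j(y(s))/c_{j-1}\le f_j/s .
\end{equation}
For $s\le u\le c_k$ we also have $A(y(s))/u\le A(y(u))/s\le Q$. Lemma \ref{lem:step}
therefore yields
\[
F_k(s)\le C\Big\{F_k(u)+Q+\frac us\sum_{j>k}f_j\Big\}.
\]
Apply this $N$ times along a geometric progression from $c_{k-1}$ to $c_k$, whose ratio
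is at most $R^{1/N}$. By Lemma \ref{lem:basic}(ii), $F_k(c_k)\le f_{k+1}$ for $k<n$, and
$F_n(c_n)\le Q$. Hence
\[
f_k\le C_NR^{1/N}\Big(Q+\sum_{j>k}f_j\Big).
\]
Downward induction gives $f_k\le C_NR^{n/N}Q$ for all $k$. Finally, apply Lemma
\ref{lem:basic}(ii) and (iv) at $y(c_1)$, together with \eqref{eq:dilute} for $k=2$.
This gives $c_1A(c,c_1)\le C\sum_jf_j$.
\end{proof}

The threshold enters through the last lemma, which concerns only sequences of numbers. A
\emph{state} is a pair $(c,m)$ with $1\le c_1\le\dots\le c_{n-1}$ and $m\ge0$. Put
$R=\max(c_{n-1},m/\alpha)$. A state $(c',m')$ is a \emph{successor} of $(c,m)$ if, for
some $u\in[c_1,R]$, the vector $c'$ is the increasing rearrangement of
$(c_2,\dots,c_{n-1},u)$ and
\begin{equation}\label{eq:succ}
m'\le m+\alpha u-c_1 .
\end{equation}

\begin{lemma}\label{lem:game}
If $0<\alpha<q_n-1$, there is no infinite sequence of successive states starting from
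$c=(1,\dots,1)$ with $m\le n-1$.
\end{lemma}

\begin{proof}
Let $\Lambda_\rho(c)=\sum_{k=1}^{n-1}\rho^{-k}c_k$. Attach to each state the unique
$\rho>0$ with $\Lambda_\rho(c)=\alpha R$. Initially $\rho\ge1$. Put
$\bar\rho=(n-1)/\alpha$. Whenever $\rho\ge1$ we have
$\alpha R\le(n-1)c_{n-1}/\rho$, so that $\rho\le\bar\rho$ and $R\le\bar\rho\,c_{n-1}$.
By the identity in \eqref{eq:max},
\[
\nu=\min_{1\le\rho\le\bar\rho}\{\rho^{1-n}-\alpha(2-\rho)\}>0,
\]
and taking $\rho=1$ shows that $\nu\le1-\alpha$.

Consider a step from a state with $\rho\ge1$. Regard
$D(u)=\Lambda_\rho(c')-\Lambda_\rho(c)$ as a function of $u\in[c_1,R]$. Its slope is
$\rho^{-k}$ when $u$ occupies position $k$ in $c'$. So $D$ is concave, $D(c_1)=0$, and
$D(u)\ge\bar\rho^{1-n}(u-c_1)$. At the other endpoint,
\[
D(R)=(\rho-1)\alpha R-c_1+\rho^{1-n}R .
\]
Thus $D(u)+c_1-\alpha u\ge\nu u$ at both endpoints, and by concavity throughout the
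interval. Since $m\le\Lambda_\rho(c)$ and $\alpha c'_{n-1}\le\Lambda_\rho(c)$, we obtain
\begin{align*}
m'&\le\Lambda_\rho(c')-\nu u,\\
\alpha c'_{n-1}&\le\Lambda_\rho(c')-\bar\rho^{1-n}(u-c_1).
\end{align*}
With $\nu'=\min(\nu,\bar\rho^{1-n})$, the number $\rho'$ attached to the successor
therefore satisfies
\begin{equation}\label{eq:rho}
\Lambda_{\rho'}(c')\le\Lambda_\rho(c')-\nu'(u-c_1).
\end{equation}
In particular $\rho'\ge\rho$. Along an infinite sequence, $\rho$ would be nondecreasing
and remain in $[1,\bar\rho]$.

Because $u\le\bar\rho\,c_{n-1}$, induction shows that consecutive entries of $c$ always
have ratio at most $\bar\rho$. So $c'_{n-1}\le\bar\rho^{n-1}c_1$, and
$\Lambda_\rho(c')-\Lambda_{\rho'}(c')\le Cc_1(\rho'-\rho)$. By \eqref{eq:rho},
$u/c_1-1\le C(\rho'-\rho)$, which tends to zero. Then \eqref{eq:succ} eventually gives
$m'\le m-(1-\alpha)/2$ at every step. This contradicts $m\ge0$.
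\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that $a$ is not identically zero, so that $A>0$. For $\ell\in(0,\infty)^n$
define
\[
\cA(\ell)=\limsup_{L\to\infty}\frac{\log A(L^{\ell_1},\dots,L^{\ell_n})}{\log L}.
\]
By Lemma \ref{lem:basic}(i), the quotients at $\ell$ and $\ell'$ differ by at most
$\sum_j|\ell_j-\ell_j'|+C/\log L$. Hence $\cA$ is continuous, and the upper limit
commutes with suprema over compact sets of $\ell$. The same lemma gives
$\cA(\ell)\ge-\sum_j\ell_j$. Since $b$ is bounded, Lemma \ref{lem:basic}(iv) gives
$\cA(\ell)\le-\min_j\ell_j$.

For $1\le c_1\le\dots\le c_{n-1}$, put $m(c)=-c_1-\cA(c,c_1)$. Then $m(c)\ge0$ and
$m(1,\dots,1)\le n-1$. Let $R=\max(c_{n-1},m(c)/\alpha)$. Apply Lemma \ref{lem:chain}
with side lengths $L^{c_k}$ and $L^R$, and let first $L$ and then $N$ tend to infinity.
The result is
\[
-m(c)\le\max\Big\{\tfrac12\cA(c,R),\ \max_{c_1\le u\le R}[\alpha u+\cA(c,u)]\Big\}.
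\]
If the first term attains the maximum, then
$\cA(c,R)\ge-2m(c)\ge-m(c)-\alpha R$. In either case there is $u\in[c_1,R]$ with
$\cA(c,u)\ge-m(c)-\alpha u$.

Let $c'$ be the increasing rearrangement of $(c_2,\dots,c_{n-1},u)$. Since
$c_1\le c_1'$, symmetry and Lemma \ref{lem:basic}(i) give
\begin{align*}
\cA(c,u)=\cA(c',c_1)&\le\cA(c',c_1')+c_1'-c_1\\
&=-m(c')-c_1 .
\end{align*}
So $(c',m(c'))$ is a successor of $(c,m(c))$. This step can be repeated indefinitely,
contrary to Lemma \ref{lem:game}. Hence $a\equiv0$, and \eqref{eq:local} shows that
$g=0$ almost everywhere.
\end{proof}

\section{Proof of Theorem \ref{thm:HL}}\label{app.C}

\begin{proof}
Let $0<t\le1$. For the upper bound, take any rule satisfying the constraint, and define
\[
A_k=\inf_{Y\ge1}A(1,\dots,1,Y,\dots,Y),
\]
where $k$ entries equal one. Lemma \ref{lem:basic}(iv) gives $A_0\le t$. For $k\ge1$ and
$y=(1,\dots,1,Y,\dots,Y)$, parts (ii) and (iv) of that lemma give
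\[
A_k\le t+CB_k(y)+C/Y .
\]
Apply Lemma \ref{lem:step} with $p=\min(\epsilon,p_0)$. For $1\le u_0\le u\le Y$, it
combines with Lemma \ref{lem:basic}(i) and (ii) to give
\[
B_k(y)\le CA(1,\dots,1,u_0,\dots,u_0)^{1/2}+\frac C{pu}+\frac{Cu}Y,
\]
where now $k-1$ entries equal one. Let $Y\to\infty$, then $u\to\infty$, and take the
infimum over $u_0$. We obtain $A_k\le t+CA_{k-1}^{1/2}$, and hence
$A_n\le Ct^{1/2^n}$.

The frame $(2e_1,\dots,2e_n)$ shows that the integral of $a$ over any unit coordinate
cube is at most $CA_n$. The suprema of the density of $G_0$ over the cubes of the
integer lattice are summable. Since $S(g;\theta,\Phi)\le a(\theta)$, the upper bound
follows.

For the lower bound, let $\psi(x)=\max\{-2,\min(x,2)\}$ and
$\gamma=2(1-\epsilon)\Phi(-1)$. The argument for \eqref{eq:cov} gives
$2\E\,U_i\psi(X_i)\ge\gamma\P(|X_i|\le1)$ for every law in $\HH$. Put $K=8n/\gamma$ and
\[
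r_m=K^{-1}t^{2^{m-n}},\qquad 0\le m\le n,
\]
so that $r_m=Kr_{m-1}^2$ and $r_m\le\gamma/2$. Let $g_i(x)=-r_{N_i}\psi(x_i)$, where
$N_i$ counts the indices $l\ne i$ with $|x_l|>1$. Conditioning on the other coordinates
gives
\[
S\ge\E\sum_i\big[\gamma r_{N_i}1\{|X_i|\le1\}-r_{N_i}^2\psi(X_i)^2\big].
\]
Suppose that exactly $m$ of the $|X_i|$ exceed one. If $m=0$, the sum is at least
$n\gamma r_0/2$. If $1\le m<n$, it is at least $\gamma r_m/2-4nr_{m-1}^2=0$. If $m=n$,
it is at least $-4nt/K^2\ge-t$. Thus
\[
S(g;\theta,\Psi)\ge\frac{n\gamma}{2K}\,t^{1/2^n}\,\P\{\max_i|X_i|\le1\}-t .
\]
The rule satisfies the constraint, and integrating against $G_0$ gives the lower bound
for small $t$.
\end{proof}

\section{Proof of Theorem \ref{thm:EB}}\label{app.D}

For bounded continuous $h:\RR\to\RR$, put
\[
s(h,\pi)=-\E_\pi\{h(X)^2+2Uh(X)\}.
\]
Let $h_0=0,h_1,h_2,\dots$ be dense, in the supremum norm, in the space $C_c$ of
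continuous functions with compact support. Let $d_L$ denote L\'evy distance, and define
\[
J_j(F)=\max_{l\le j}\ \inf\{s(h_l,\pi):\pi\in\Pi,\ d_L(F_\pi,F)<2/j\}.
\]
Since $h_0=0$, we have $J_j\ge0$.

\begin{lemma}\label{lem:sion}
If $\pi_n\in\Pi$, $F_{\pi_n}\to F$ weakly and $j(n)\to\infty$, then
$\liminf_nJ_{j(n)}(F_{\pi_n})\ge J(F)$.
\end{lemma}

\begin{proof}
The members of $\Pi$ are the laws $(1-\epsilon)G\otimes\Phi+\epsilon\mu$, where $\mu$
has $\theta$-marginal $G$ and
\[
\int f(\theta)u\,d\mu=0,\qquad\int f(\theta)(|u|^q-V)\,d\mu\le0
\]
for all bounded continuous $f\ge0$. Since $q>1$, the variable $U$ is uniformly
integrable over $\Pi$. Therefore $\Pi$ is convex and weakly closed, and $s(h,\cdot)$ is
weakly continuous on it. A subset of $\Pi$ is tight whenever its $X$-marginals are. In
particular $\Pi(F)$ is nonempty, convex and compact.

Truncating $\E_\pi[U|X]$ and approximating it by continuous functions shows that
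$\sup_{h\in C_c}s(h,\pi)=\E_\pi(\E_\pi[U|X])^2$. The function $s$ is affine in $\pi$ and
concave in $h$, and it is continuous in $h$ uniformly over $\pi$. Sion's minimax theorem
\cite{sion} allows the exchange of infimum and supremum for a separately continuous
convex--concave function on convex sets, one of which is compact. Hence
\[
J(F)=\sup_l\min_{\pi\in\Pi(F)}s(h_l,\pi).
\]
For fixed $l$, any sequence of near minimizers in the definition of
$J_{j(n)}(F_{\pi_n})$ is tight, and its limit points lie in $\Pi(F)$. The lower limit is
therefore at least $\min_{\Pi(F)}s(h_l,\cdot)$. Now take the supremum over $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:EB}]
We abbreviate $S(g;\theta,\Psi)$ to $S(g)$. Fix an integer $j\ge2$. Until $j$ is allowed
to vary, $o(1)$ refers to $n\to\infty$ and is uniform over means and error laws.

Let $F_n$ be the empirical distribution of the data. Let $\hat h$ be the first of
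$h_0,\dots,h_j$ to maximize
\[
\inf\{s(h,\pi):\pi\in\Pi,\ d_L(F_\pi,F_n)<1/j\},
\]
with $\inf\emptyset=+\infty$. These infima are upper semicontinuous in the data, so the
choice is measurable. Let $\Omega$ be the event that at least half of the $X_i$ lie in
$[-j,j]$, and put $\hat g_i=\hat h(X_i)1_\Omega$.

Let $\bar\pi\in\Pi$ be the average of the laws of the pairs $(\theta_i,U_i)$, let
$\hat\pi$ be their empirical law, and write $\bar F=F_{\bar\pi}$. Chebyshev's inequality
at finitely many quantiles of $\bar F$ gives $\P\{d_L(F_n,\bar F)\ge1/j\}=o(1)$. Outside
this event, the triangle inequality gives $s(\hat h,\bar\pi)\ge J_j(\bar F)$. Truncation
and the moment bound give
\[
\E\max_{l\le j}|s(h_l,\hat\pi)-s(h_l,\bar\pi)|=o(1).
\]
Since $S(\hat g)=n\E[s(\hat h,\hat\pi)1_\Omega]$ and the numbers $s(h_l,\bar\pi)$,
$l\le j$, are uniformly bounded, it follows that
\begin{equation}\label{eq:select}
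n^{-1}S(\hat g)\ge J_j(\bar F)\P(\Omega)-o(1).
\end{equation}
H\"older's inequality gives a second bound,
\begin{equation}\label{eq:holder}
n^{-1}S(\hat g)\ge-C_j\P(\Omega)^{1-1/q}.
\end{equation}

Let $d=d(q)$. For each $d$-element subset $T$ of the indices, let $g^T$ be the rule of
Theorem \ref{thm:main}(a) applied to $(X_i)_{i\in T}$. Let $g_i^*$ be the average of
$g_i^T$ over all $T$ containing $i$. Define $\beta\in(0,1]$ by
\[
\beta^d=\binom nd^{-1}\sum_T\prod_{i\in T}\P(|X_i|\le j).
\]
The savings are a sum over coordinates of terms concave in $g_i$. Therefore
\begin{equation}\label{eq:carrier}
n^{-1}S(g^*)\ge c(j)\beta^d/d>0 .
\end{equation}
For $m=\lceil n/2\rceil\ge d$, a union bound and Maclaurin's inequality for elementary
symmetric means give
\[
\P(\Omega)\le\binom nm\beta^m\le(4\beta)^{n/2}.
\]

Now put $g=(1-1/j)\hat g+g^*/j$. By concavity,
\[
S(g)\ge(1-1/j)S(\hat g)+S(g^*)/j .
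\]
If $\beta\ge1/8$, then \eqref{eq:select} gives $n^{-1}S(\hat g)\ge-o(1)\beta^d$. If
$\beta<1/8$, the same conclusion follows from \eqref{eq:holder}, because for large $n$
\[
\P(\Omega)^{1-1/q}\le(4\beta)^d\,2^{\,d-n(1-1/q)/2}.
\]
In view of \eqref{eq:select} and \eqref{eq:carrier}, there is $n_j\ge d$ such that for
all $n\ge n_j$, all means and all error laws,
\[
S(g)>0,\qquad n^{-1}S(g)\ge(1-1/j)J_j(\bar F)\P(\Omega)-1/j .
\]

Take the $n_j$ strictly increasing. Let $g^{(n)}$ be this rule for $n_j\le n<n_{j+1}$,
and let $g^{(n)}=g^*$ for $d\le n<n_2$. This proves (a). If $\bar F$ converges weakly,
Markov's inequality and tightness give $\P(\Omega)\to1$ as $j=j(n)\to\infty$. Part (b)
then follows from Lemma \ref{lem:sion}.

It remains to prove \eqref{eq:J}. Let $f=\varphi*G$, and let $h$ be $f'/f$ truncated at
$\pm k$, where $k^2=2\log(1/\epsilon)$. Under Gaussian noise $f'/f=-\E[Z|X]$, so
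Jensen's inequality gives
\begin{align*}
\int(2hf'-h^2f)&=I(\Phi*G)-\int(f'/f-h)^2f\\
&\ge I(\Phi*G)-\E(|Z|-k)_+^2\\
&\ge I(\Phi*G)-C\epsilon .
\end{align*}
Take any $\pi_1=(1-\epsilon)G_1\otimes\Phi+\epsilon\mu$ in $\Pi(F)$, and put
$f_1=\varphi*G_1$ and $D=f-f_1$. Both $(1-\epsilon)f$ and $(1-\epsilon)f_1$ are
densities of measures dominated by $F$, so
$\|D\|_1\le2\epsilon/(1-\epsilon)\le4\epsilon$. The $L^1$ form of Kolmogorov's
inequality, due to E.~M. Stein \cite{emstein}, gives for $m\ge2$
\[
\|D'\|_1\le2\|D\|_1^{1-1/m}\|D^{(m)}\|_1^{1/m}.
\]
Here $\|D^{(m)}\|_1\le2\|\varphi^{(m)}\|_1\le2\sqrt{m!}$. The choice
$m=1+\lceil\log(1/\epsilon)\rceil$ yields $\|D'\|_1\le Ck\epsilon$. Using
$I(\Phi*G)\le1$, we conclude that
\begin{align*}
s(h,\pi_1)&\ge(1-\epsilon)\int(2hf_1'-h^2f_1)-\epsilon(k^2+2kV^{1/q})\\
&\ge I(\Phi*G)-Ck^2\epsilon .
\end{align*}
Since $\E_{\pi_1}(\E_{\pi_1}[U|X])^2\ge s(h,\pi_1)$, this proves \eqref{eq:J}.
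\end{proof}

\begin{thebibliography}{99}

\bibitem{brown66} Brown, L. D. (1966). On the admissibility of invariant estimators of
one or more location parameters. \emph{Ann. Math. Statist.} \textbf{37} 1087--1136.

\bibitem{brown71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. \emph{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem{cfr} Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage
estimators of the location parameter for elliptically symmetric distributions.
\emph{J. Multivariate Anal.} \textbf{29} 39--52.

\bibitem{cdi} Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in
nonparametric empirical Bayes. arXiv:2605.31599.

\bibitem{dr} Donoho, D. and Reeves, G. (2013). Achieving Bayes MMSE performance in the
sparse signal + Gaussian white noise model when the noise level is unknown. In
\emph{Proc. IEEE Int. Symp. Information Theory}.

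\bibitem{em1} Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical
Bayes estimators, Part I. \emph{J. Amer. Statist. Assoc.} \textbf{66} 807--815.

\bibitem{em2} Efron, B. and Morris, C. (1972). Limiting the risk of Bayes and empirical
Bayes estimators, Part II. \emph{J. Amer. Statist. Assoc.} \textbf{67} 130--139.

\bibitem{erbe} Erbe, L. H. and Zhang, B. G. (1989). Oscillation of discrete analogues of
delay equations. \emph{Differential Integral Equations} \textbf{2} 300--309.

\bibitem{fathi} Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing
the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann. Statist.}
\textbf{50} 2737--2766.

\bibitem{hl} Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in
reaching statistical decisions. \emph{Ann. Math. Statist.} \textbf{23} 396--407.

\bibitem{huber} Huber, P. J. (1964). Robust estimation of a location parameter.
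\emph{Ann. Math. Statist.} \textbf{35} 73--101.

\bibitem{js} James, W. and Stein, C. (1961). Estimation with quadratic loss. In
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} \textbf{1} 361--379.

\bibitem{jz} Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical
Bayes estimation of normal means. \emph{Ann. Statist.} \textbf{37} 1647--1684.

\bibitem{junggao} Jung, J. and Gao, C. (2026). Sharp inequalities between total
variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202.

\bibitem{kg} Koenker, R. and Gu, J. (2026). A note on robustifying empirical Bayes.
arXiv:2603.00704.

\bibitem{mallows} Mallows, C. L. (1978). Problem 78-4: Minimizing an integral.
\emph{SIAM Rev.} \textbf{20} 183.

\bibitem{robbins} Robbins, H. (1956). An empirical Bayes approach to statistics. In
\emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} \textbf{1} 157--163.

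\bibitem{shinozaki} Shinozaki, N. (1984). Simultaneous estimation of location parameters
under quadratic loss. \emph{Ann. Statist.} \textbf{12} 322--335.

\bibitem{sion} Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.}
\textbf{8} 171--176.

\bibitem{stein56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean
of a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp. Math.
Statist. Probab.} \textbf{1} 197--206.

\bibitem{stein81} Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.

\bibitem{emstein} Stein, E. M. (1957). Functions of exponential type.
\emph{Ann. of Math.} \textbf{65} 582--592.

\bibitem{xu} Xu, J.-L. (1997). Simultaneous estimation of location parameters for
sign-invariant distributions. \emph{Ann. Statist.} \textbf{25} 2259--2272.

\end{thebibliography}

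\end{document}
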